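# How large can the order be in rank tests for the equality of GARCH error distributions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandra (2008) studied $k$-sample rank statistics computed from the residuals of GARCH models of fixed, known order. We ask how fast the order may grow with the total sample size $N$ when a stretch of initial values is observed. For error laws with a gamma scale factor, including the normal law, we prove a lower bound for all statistics. Unless an explicit curvature $B$ vanishes, no statistic that agrees with the rank statistic on white noise keeps its null limit over ARCH models of order $\vartheta N$, for any $\vartheta>0$, and the size of the corresponding test tends to one. Under the usual variance standardization, every score has $B\ne0$ for some such law. The exponent is sharp: for bounded smooth scores, smooth errors and sufficiently many moments, a corrected statistic keeps the limit up to order $N^{1-\delta}$. Under standardization by the geometric mean, $B$ vanishes identically for Wilcoxon's score and for no other. For smooth errors and observations with slightly more than four moments, we construct a Wilcoxon test that is valid at orders proportional to $N$, without sparsity or decay of the coefficients.

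## 1. Introduction

The errors of a GARCH model are unobservable, so inference on their distribution has to use residuals. When the order is fixed, the effect of this substitution is well understood. Residual empirical processes were studied by Berkes and Horváth (2003) and Koul and Ling (2006), and residual rank tests by Andreou and Werker (2015). Chandra (2008) extended the $k$-sample theory of Chernoff and Savage (1958) and Puri (1964) to residuals from $k$ independent GARCH models. His theorem asserts asymptotic normality at rate $N^{1/2}$ for a wide class of scores, provided that the orders are fixed and known.

Results for growing dimension mainly concern regression and autoregression. Mammen (1996) showed that with $p$ regressors the residual empirical process acquires a bias when $p$ reaches $N^{1/2}$. Weak convergence under growth restrictions was proved by Lee and Wei (1999), Chen and Lockhart (2001) and Tan, Guo and Zhu (2022); the last two papers need $p$ somewhat below $N^{1/3}$. These results concern particular residuals, and leave open what a better procedure could achieve.

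The objective of this paper is to find how far Chandra's limit theorem can be extended by *any* procedure. Under the conditions of Section 3, it extends to order $N^{1-\delta}$ for every $\delta>0$, and in general it cannot be extended to order $\vartheta N$ for any $\vartheta>0$. Among all scores, and the two standardizations that we consider, exactly one combination escapes the lower bound at every error law: Wilcoxon's score with residuals divided by their geometric mean. We construct a test of this form for orders proportional to $N$. We know of no earlier lower bound or valid residual rank test in this range.

Several of our tools are borrowed. The condition $B=0$ is a form of second-order orthogonality; see Mackey, Syrgkanis and Zadik (2018) and Escanciano and Terschuur (2026). The lower bound adapts the sparse priors of Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017). The new difficulty is that the regressors are past responses, so their law depends on the prior. Our volatility forecasts combine defensive forecasting (Vovk, Takemura and Shafer (2005)) with Maurey's sampling argument (Pisier (1981)). The bias correction follows the idea of second-order influence functions (Robins et al. (2008)).

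Section 2 defines the statistics, Section 3 states the results, and Section 4 gives examples. The proofs are in Section 5.

## 2. Residual-based rank statistics for $k$ models of large order

Fix $k\ge2$ and consider independent, strictly stationary series

$$X_{j,t}=\sigma_{j,t}\varepsilon_{j,t},\qquad \sigma_{j,t}^2=\omega_j+\sum_{i\ge1}b_{j,i}X_{j,t-i}^2,\qquad 1\le j\le k. \tag{1}$$

Here $\omega_j>0$ and $b_{j,i}\ge0$. The $\varepsilon_{j,t}$ are i.i.d. with distribution function $F_j$, are independent of the past, and have second moment one. The *order* is the largest lag with a nonzero coefficient. Every strictly stationary GARCH model has the form (1), with exponentially decaying coefficients.

Series $j$ is observed for $-n_0<t\le n_j$, and its first $n_0$ observations serve as initial values. Put $N=\sum_{j=1}^kn_j$. Throughout,

$$\lambda_{jN}=n_j/N\to\lambda_j>0,\qquad N/\log N\le n_0=O(N).$$

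The coefficients in (1) may depend on $N$. We treat $H_0:F_1=\dots=F_k=F$ together with the local alternatives

$$F_j=F+\tau_jN^{-1/2}(F_j^*-F), \tag{2}$$

where the $\tau_j\ge0$ and the distribution functions $F_j^*$ are fixed. The symbol $\varepsilon$ denotes a variable with law $F$.

Given volatility estimates $\hat\sigma_{j,t}$, form the residuals $X_{j,t}/\hat\sigma_{j,t}$, $1\le t\le n_j$. Within each sample, divide them by their root mean square (case $\gamma=2$) or by the geometric mean of their absolute values (case $\gamma=0$). Call the results $\tilde\varepsilon_{j,t}$, let $\tilde F_j$ be their empirical distribution function, and put $\tilde H=\sum_j\lambda_{jN}\tilde F_j$. For a score function $J$ with $\bar J=\int_0^1J$, the rank statistics are

$$T_j=\int J\Big(\frac N{N+1}\tilde H\Big)\,d\tilde F_j. \tag{3}$$

Define

$$w(y)=EJ(F(e^y\varepsilon)),\qquad c=w'(0),\qquad B=w''(0)-\gamma w'(0). \tag{4}$$

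With $m_2(x)=(x^2-1)/2$ and $m_0(x)=\log|x|-E\log|\varepsilon|$, set

$$\phi=J(F)-\bar J-c\,m_\gamma,\qquad \bar\phi_j=\frac1{n_j}\sum_{t=1}^{n_j}\phi(\varepsilon_{j,t}),\qquad L_{jN}=N^{1/2}\Big(\bar\phi_j-\sum_i\lambda_{iN}\bar\phi_i\Big).$$

Under $H_0$ the vector $L_N=(L_{jN})_j$ converges to $\mathcal N(0,\Sigma)$, where

$$\Sigma=v\{\operatorname{diag}(\lambda_j^{-1})-\mathbf 1\mathbf 1^T\},\qquad v=E\phi(\varepsilon)^2.$$

If $v>0$, this matrix has rank $k-1$, and $\sum_j\lambda_jL_{jN}^2/v\to\chi^2(k-1)$.

For models of order zero under $H_0$, Chandra's expansion (11) reads $N^{1/2}(T_j-\bar J)=L_{jN}+o_p(1)$ with $\gamma=2$. We ask whether any statistic can retain this expansion at large orders. The answer depends on the curvature $B$, which appears in

$$E\phi(e^y\varepsilon)=\tfrac12By^2+O(|y|^3). \tag{5}$$

## 3. Asymptotic properties and their limits

Each theorem uses only some of the following conditions.

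**Assumption 1**

- **(A.1)** $J$ is nonconstant and continuously differentiable on $(0,1)$, and $\int_0^1|J|^{2+\delta_0}<\infty$ for some $\delta_0>0$.
- **(A.2)** $J$ is twice continuously differentiable on $[0,1]$.
- **(A.3)** $F$ is continuous, $E\varepsilon^2=1$ and $E\log^2|\varepsilon|<\infty$. The first three derivatives of $y\mapsto F(\pm e^y)$ are continuous, bounded and integrable. The same holds for each $F_j^*$.
- **(A.4)** $\varepsilon$ has the law of $ZY^{1/2}$, where $Y$ is gamma with mean one and shape $\nu>0$. The variable $Z$ is independent of $Y$, $EZ^2=1$, and $Z$ and $\log|Z|$ have moments of all orders.

All scores admitted by Chandra satisfy (A.1). Condition (A.2) covers those of Wilcoxon and Mood, but not the unbounded normal scores. Condition (A.4) holds for the normal and Laplace laws and for many skew laws. It implies (A.3) for $F$.

**Assumption 2.** There is a constant $K\ge1$, independent of $N$, such that each series has $1/K\le\omega_j\le K$ and satisfies one of the following.

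- **(B.1)** $E|X_{j,t}|^{4+1/K}\le K$ and $\sum_{i>n_0}b_{j,i}\le N^{-1/4}$.
- **(B.2)** $E|X_{j,t}|^{1/K}\le K$ and $b_{j,i}\le Ke^{-i/K}$ for all $i$.

Condition (B.1) admits every ARCH($n_0$) model that meets the moment bound. Every fixed strictly stationary GARCH model satisfies (B.2) for some $K$; see Berkes, Horváth and Kokoszka (2003).

Our first result is the lower bound. The procedures in it may use all the observations and may depend on $F$.

**Theorem 1.** *Suppose that (A.1) and (A.4) hold and $\gamma\in\{0,2\}$. Let $P_0$ be the law under which all observations are i.i.d. with law $F$. There is $\rho_0=\rho_0(F)>0$ for which the following holds.*

*Fix $\vartheta>0$ and $0<\rho\le\rho_0$. Let $\mathcal M_N$ be the set of null models in which series $2,\dots,k$ are as under $P_0$, while series 1 is a stationary ARCH($\lfloor\vartheta N\rfloor$) process with error law $F$, $\sum_ib_{1,i}=\rho$ and $\omega_1=1-\rho$.*

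*(i) Let $U_N$ be any statistics such that $U_N=L_N+o_p(1)$ under $P_0$. For every $h>0$ there is a sequence of models in $\mathcal M_N$ along which*

$$U_N\xrightarrow{d}\mathcal N\big(hB(\mathbf e_1-\lambda_1\mathbf 1),\,\Sigma\big),\qquad \mathbf e_1=(1,0,\dots,0)^T.$$

*(ii) Suppose that $B\ne0$. Consider any tests that agree, with $P_0$-probability tending to one, with the test rejecting when $\sum_j\lambda_jL_{jN}^2/v$ exceeds a fixed critical value. Their maximal rejection probability over $\mathcal M_N$ tends to one.*

The next result identifies the statistics to which this obstruction applies.

**Theorem 2.** *Suppose that (A.1) holds and $\gamma\in\{0,2\}$. If $\gamma=0$ and $J$ is affine, then $B=0$ for every $F$ satisfying (A.3). In every other case, $B\ne0$ for some $F$ that satisfies (A.4) and has mean zero and a continuously differentiable density.*

For $\gamma=0$ and smooth scores, there is no further obstruction.

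**Theorem 3.** *Suppose that (2), (A.2), (A.3) and Assumption 2 hold, and let $\gamma=0$. There are volatility estimates, constructed without knowledge of $K$, $F$ or the orders, such that*

$$N^{1/2}(T_j-\bar J)=L_{jN}+o_p(1),\qquad 1\le j\le k,$$

*whenever $B=0$. For $J(u)=u$ this holds for every such $F$. In that case $v>0$, there is a consistent estimator $\hat v$, and under $H_0$*

$$\hat v^{-1}\sum_{j=1}^kn_j\big(T_j-\tfrac12\big)^2\xrightarrow{d}\chi^2(k-1).$$

Finally, the exponent of the order in Theorem 1 cannot be lowered.

**Theorem 4.** *Suppose that (2), (A.2) and (A.3) hold and $\gamma\in\{0,2\}$. Fix $0<\delta<1$ and $K\ge1$. Suppose that every series has order at most $N^{1-\delta}$, with $1/K\le\omega_j\le K$ and $E|X_{j,t}|^{60/\delta}\le K$. Then there are bias-corrected rank statistics $U_N$, constructed without knowledge of $F$ or the coefficients, such that $U_N=L_N+o_p(1)$.*

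**Remark 1.** Since the models may vary with $N$, Theorems 3 and 4 are uniform in the coefficients. For small $\rho$, the models in Theorem 1 have uniformly bounded moments of any prescribed order. They therefore meet the moment condition of Theorem 4 for large $K$, and they satisfy (B.1) if also $n_0\ge\vartheta N$. Thus, for $\gamma=0$, $n_0\asymp N$ and large $K$, under (A.2) and (A.4), the expansion can be retained throughout the class (B.1) if and only if $B=0$.

**Remark 2.** Theorem 1 does not exclude valid tests with a different expansion on white noise. We do not settle the range between $N^{1-\delta}$ and $\vartheta N$. The forecasts in Theorem 3 are explicit, but we give no efficient algorithm for them.

## 4. Examples

**Mood's test.** For $J(u)=(u-\frac12)^2$ and normal errors,

$$w(y)=\frac1{2\pi}\arcsin\frac{e^{2y}}{1+e^{2y}}.$$

Hence $B=-5/(6\pi\sqrt3)$ for $\gamma=2$ and $B=1/(6\pi\sqrt3)$ for $\gamma=0$. The lower bound already applies to Gaussian ARCH models.

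**The Wilcoxon and Van der Waerden tests.** If $F$ is symmetric, then $w$ is constant for these scores and $c=B=0$. The Wilcoxon statistic of Theorem 3 then has the same expansion as Chandra's. For skew errors the standardization matters: Wilcoxon's score has $B=-2\int xF'(x)^2dx$ when $\gamma=2$, and $B=0$ when $\gamma=0$. To compare symmetric laws, Theorem 3 can be applied to $|X_{j,t}|$, which again satisfies (1).

**Orders beyond the length of the record.** Let the first series have normal errors and $\sigma_t^2=\frac12+\frac12X_{t-p}^2$, with $p\ge n_0+n_1$. Its observations come from distinct independent ARCH(1) chains, so they are i.i.d. with variance one and kurtosis 9. If the other series have normal errors, this null model produces exactly the same data as a fixed alternative. No test distinguishes the two, so Theorem 3 cannot hold for unrestricted orders.

## 5. Proofs and auxiliary lemmas

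The letter $C$ denotes constants that do not depend on $N$. Unmarked norms are Euclidean or operator norms, and bars denote sample means. We use Burkholder's inequality for martingale differences in the form $\|\sum\zeta_i\|_q^2\le C_q\sum\|\zeta_i\|_q^2$, $q\ge2$.

The first lemma uses Gaussian linearization, as in Hsu, Kakade and Zhang (2012).

**Lemma 1.** *Let $\eta=(\eta_1,\dots,\eta_n)$, $n\le C_0N$, be martingale differences with $|\eta_t|\le N^{1/50}$ and conditional variances at most $v_0$. Let $D$ be a nonrandom $n\times n$ matrix whose rows and columns have squared norms at most $C_0/N$. Put $\mathcal E=\{\|D\eta\|_\infty\le N^{-1/5}\}$. Then $P(\mathcal E^c)\le\exp(-N^{0.55})$ for large $N$.*

*If $\theta>0$ and $\|D\|$ is below a positive constant depending only on $\theta$ and $v_0$, then $E[e^{\theta\|D\eta\|^2};\mathcal E]\le C$. If $D$ is also strictly lower triangular, then $E[e^{\theta\eta^TD\eta};\mathcal E]\le C$. Here $C$ depends only on $C_0,\theta,v_0$.*

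**Proof.** Azuma's inequality gives $P(\mathcal E^c)\le2n\exp\{-N^{0.56}/(2C_0)\}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, every predictable sequence with $|x_t|\le N^{-1/50}$ satisfies

$$E\exp\Big(\sum_tx_t\eta_t-v_0\sum_tx_t^2\Big)\le1. \tag{6}$$

Take $x=\sqrt{2\theta}D^Tg$, where $g$ is an independent standard normal vector. Shifting $g$ gives

$$E_g\big[e^{x^T\eta};\|x\|_\infty\le N^{-1/50}\big]=e^{\theta\|D\eta\|^2}P_g\big(\|x+2\theta D^TD\eta\|_\infty\le N^{-1/50}\big).$$

The coordinates of $x$ have variance $O(1/N)$, and $\|D^TD\eta\|_\infty\le C_0N^{-1/5}$ on $\mathcal E$. So on $\mathcal E$ the last probability is eventually at least $1/2$. If $8\theta v_0\|D\|^2\le1$, then (6) yields

$$E[e^{\theta\|D\eta\|^2};\mathcal E]\le2E_ge^{2\theta v_0\|D^Tg\|^2}\le2e^{4\theta v_0\operatorname{tr}(D^TD)}\le2e^{4\theta v_0C_0^2}.$$

In the triangular case, use (6) with $x_t=2\theta(D\eta)_t1\{|(D\eta)_t|\le N^{-1/5}\}$. The Cauchy–Schwarz inequality gives

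$$E[e^{\theta\eta^TD\eta};\mathcal E]^2\le E[e^{4\theta^2v_0\|D\eta\|^2};\mathcal E],$$

and the preceding bound applies. ∎

**Lemma 2.** *Suppose that (2), (A.2) and (A.3) hold. Let $\hat\sigma_{j,t}$ depend only on the observations of series $j$ before time $t$. Suppose that, for some nonrandom $a_j=a_{jN}$, the variables $d_{j,t}=\log(\sigma_{j,t}/\hat\sigma_{j,t})-a_j$ satisfy*

$$\sum_{t=1}^{n_j}|d_{j,t}|^3=o_p(N^{1/2}). \tag{7}$$

*If $\gamma=2$, suppose also that $\max_t|d_{j,t}|=o_p(1)$ and $E\varepsilon_{j,t}^4=O(1)$. Put $V_j=n_j^{-1}\sum_t(d_{j,t}-\bar d_j)^2$. Then*

$$N^{1/2}(T_j-\bar J)=L_{jN}+\tfrac12BN^{1/2}\Big(V_j-\sum_i\lambda_{iN}V_i\Big)+o_p(1). \tag{8}$$

*Moreover, $c$ and $B$ have estimators $\hat c$ and $\hat B$ with error $O_p(N^{-1/9})$.*

**Proof.** Fix $j$ and write $n=n_j$, $d_t=d_{j,t}$ and $\varepsilon_t=\varepsilon_{j,t}$. Let $F_{j,n}$ and $\hat F$ be the empirical distribution functions of the $\varepsilon_t$ and of the $\varepsilon_te^{d_t}$. Put $\bar F(x)=n^{-1}\sum_tF_j(xe^{-d_t})$.

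For fixed $x$, the quantity $n(\hat F-\bar F-F_{j,n}+F_j)(x)$ is a sum of martingale differences bounded by 2. Their total conditional variance is at most $C\sum_t|d_t|$, which is $o_p(N^{5/6})$ by (7). On the event that this bound is below $N^{5/6}$, Freedman's (1975) inequality shows that the sum exceeds $N^{9/20}$ in modulus with probability at most $2\exp(-N^{1/15}/C)$.

Apply this at the points $\pm e^{l/N}$, $|l|\le N^2$. By (A.3) and $\max_t|d_t|=o_p(N^{1/6})$, all cells of this grid have $F_j$-mass and $\bar F$-mass $O(1/N)$, with probability tending to one. Monotonicity therefore gives

$$\|\hat F-\bar F-F_{j,n}+F_j\|_\infty=o_p(N^{-1/2}). \tag{9}$$

If $\gamma=0$, multiply all standardized residuals by $e^{E\log|\varepsilon|}$, which does not change their ranks. In both cases we then have $\tilde\varepsilon_{j,t}=\varepsilon_t\exp(d_t-\bar d_j-z_j)$, where

$$z_j=n^{-1}\sum_tm_\gamma(\varepsilon_t)+\tfrac\gamma2V_j+o_p(N^{-1/2}).$$

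For $\gamma=0$ this is exact. For $\gamma=2$ it follows from the two relations

$$\sum_t(\varepsilon_t^2-1)(e^{2d_t}-1)=o_p(N^{1/2}),\qquad n^{-1}\sum_te^{2d_t}=e^{2\bar d_j}(1+2V_j)+o_p(N^{-1/2}).$$

By (7), both $V_j$ and $z_j$ are $o_p(N^{-1/3})$.

Write $\mathcal D=x\,d/dx$. Evaluate (9) at $xe^{\bar d_j+z_j}$, expand $\bar F$ to second order, and use equicontinuity of the ordinary empirical process. Uniformly in $x$,

$$\tilde F_j=F_{j,n}+z_j\mathcal DF+\tfrac12V_j\mathcal D^2F+o_p(N^{-1/2}). \tag{10}$$

In particular $\|\tilde F_j-F\|_\infty=o_p(N^{-1/3})$, so

$$T_j=\int J(F)\,d\tilde F_j+\int J'(F)(\tilde H-F)\,d\tilde F_j+o_p(N^{-1/2}).$$

In the second integral we may replace $d\tilde F_j$ by $dF$. To see this, decompose the integrand using (10). The terms involving $\mathcal DF$ and $\mathcal D^2F$ have total variation $o_p(N^{-1/3})$, so integration by parts bounds their contribution to the error by $o_p(N^{-2/3})$. The empirical term, multiplied by $N^{1/2}$, converges weakly to a continuous process. It can thus be approximated uniformly by step functions with a fixed number of steps, and their integrals against $d(\tilde F_j-F)$ are $o_p(1)$.

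Integrating the first integral by parts, we obtain

$$T_j-\bar J=-\int(\tilde F_j-\tilde H)J'(F)\,dF+o_p(N^{-1/2}).$$

Also $w(y)=J(1)-\int F(xe^{-y})J'(F(x))\,dF(x)$. Thus $w'''$ is bounded, and

$$w'(0)=\int\mathcal DF\,J'(F)\,dF,\qquad w''(0)=-\int\mathcal D^2F\,J'(F)\,dF. \tag{11}$$

Substituting (10) proves (8).

Finally, $\hat w(y)=\int J(\tilde H(e^yx))\,d\tilde H(x)$ satisfies $\|\hat w-w\|_\infty\le C\|\tilde H-F\|_\infty=o_p(N^{-1/3})$. Its first and second central difference quotients, with step $N^{-1/9}$, give $\hat c$ and $\hat B$. ∎

### Proof of Theorem 1

Series $2,\dots,k$ have the same law in all models below, so we suppress them and the index $j=1$.

*Step 1: the prior.* Put $p=\lfloor\vartheta N\rfloor$, $I=(p/2,p]\cap\mathbb Z$, and

$$s=\big\lceil N^{1/2}\rho^2\operatorname{Var}(\varepsilon^2)/(8h)\big\rceil.$$

Let $S$ be a uniformly random $s$-element subset of $I$. Let $Q_S$ be the stationary model with $b=(\rho/s)1_S$ and $\omega=1-\rho$. We require $\rho_0\le1/4$ and $\rho_0\|\varepsilon^2\|_6\le1/2$, so that this model exists and $\|\sigma_t^2\|_6\le2$.

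The expected number of solutions of $i_1+i_2=i_3+i_4$ in $S$ is at most $2s^2+2s^3/|I|+s^4/|I|=O(N)$. Hence $E\|b*b\|^2=O(1/N)$. For a constant $A$, call $S$ *regular* if $\|b*b\|^2\le A/N$. This has probability at least $1-C/A$.

Write $r_t=\sigma_t^2-1$ and $\zeta_t=X_t^2-\sigma_t^2$. Then $r=g*\zeta$, where $g=\sum_{l\ge1}b^{*l}$. The sequence $b^{*l}$ is supported in $(lp/2,lp]$, and $\|b^{*l}\|\le\rho^{l-2}\|b*b\|$ for $l\ge2$. For regular $S$ and $m\ge1$, it follows that

$$\|g\|^2=\frac{\rho^2}s+O(N^{-1}),\qquad \sum_{i>mp}g_i^2\le\frac{4A\rho^{2m-2}}N,\qquad \|r_t\|_6\le CN^{-1/4}. \tag{12}$$

The last bound is Burkholder's inequality. In Steps 2 and 3 we prove that, for events $E_N$ determined by the observations,

$$P_0(E_N)\to0\quad\Longrightarrow\quad E_SQ_S(E_N)\to0. \tag{13}$$

*Step 2: a second moment bound.* Fix $m\ge2$ and put $t_0=-n_0-(m+1)p$. Let $Q_S^\circ$ be the same recursion started from $X_t^2=1$ for $t\le t_0$. The bounds (12) still hold, with $\zeta_t=0$ for $t\le t_0$. In this step $t$ ranges over $(t_0,n_1]$, which has $O(N)$ elements.

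Enlarge the data to pairs $(Z_t,Y_t)$ with $X_t=Z_tY_t^{1/2}$, where $Y_t$ is conditionally gamma with shape $\nu$ and mean $1+r_t$. The likelihood ratio of $Q_S^\circ$ to $P_0$ is

$$\Lambda_S=\prod_t\ell_{r_t}(Y_t),\qquad \ell_r(y)=(1+r)^{-\nu}e^{\nu yr/(1+r)}.$$

For $|r|,|r'|\le1/2$, direct integration gives

$$E\,\ell_r(Y)\ell_{r'}(Y)=(1-rr')^{-\nu}. \tag{14}$$

Weighting the law of $Y$ by the normalized product $\ell_r\ell_{r'}$ gives a gamma law with shape $\nu$ and mean

$$\mu=\frac{(1+r)(1+r')}{1-rr'}\le3,\qquad |\mu-1-r-r'|\le4|rr'|. \tag{15}$$

For a constant $M$, let $\mathcal G_S$ be the event that

$$\max_t|r_t|\le\tfrac12,\quad \max_tX_t^2\le N^{1/50},\quad \sum_tr_t^4\le M,\quad \sum_tX_t^4\le MN.$$

By (12) and (A.4), $Q_S^\circ(\mathcal G_S^c)\le C_m/M+o(1)$, uniformly over regular $S$.

Fix regular sets $S$ and $S'$, with sequences $b,r$ and $b',r'$ evaluated on the same path. Put $\mathcal G=\mathcal G_S\cap\mathcal G_{S'}$. Define a probability $\tilde P$ by giving $Y_t$ the conditional law (15), with $r_t$ and $r_t'$ clipped to $[-\frac12,\frac12]$, and leaving the $Z_t$ unchanged. By (14), and since $-\log(1-x)\le x+x^2$ for $|x|\le1/4$,

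$$E_0[\Lambda_S\Lambda_{S'};\mathcal G]\le e^{\nu M}\,\tilde E[e^{\nu r^Tr'};\mathcal G]. \tag{16}$$

Let $\eta_t$ be $\min(X_t^2,N^{1/50})$ minus its conditional mean under $\tilde P$. These variables satisfy Lemma 1 with $v_0=9E\varepsilon^4$. By (A.4), truncation changes the conditional mean by at most $1/N$ for large $N$. So on $\mathcal G$, (15) gives

$$X_t^2-1=r_t+r_t'+\eta_t+e_t,\qquad \|e\|^2\le C,\qquad \|\eta\|^2\le CN.$$

Since $r=b*(X^2-1)$ and $r'=b'*(X^2-1)$, we can solve this recursion:

$$r=G(\eta+e),\qquad r'=G'(\eta+e).$$

Here $G$ and $G'$ are the lower triangular Toeplitz matrices of $b*\psi$ and $b'*\psi$, where $\psi=\sum_{l\ge0}(b+b')^{*l}$ and $\|\psi\|_1\le2$. The symmetric matrix $D=(G^TG'+G'^TG)/2$ has three properties.

- Its entries are nonnegative and its row sums are at most $4\rho^2$. So $D$ and its strictly lower triangular part $D_-$ have norm at most $4\rho^2$.
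- By Parseval's identity and the Cauchy–Schwarz inequality, its rows have squared norm at most $16\|b*b\|\|b'*b'\|\le16A/N$.
- Its diagonal entries are at most $b^Tb'+16A/N$. Indeed, $b*\psi-b=b*(b+b')*\psi$ is supported beyond lag $p$ and has norm at most $4(A/N)^{1/2}$, and likewise for $b'$.

As $b^Tb'=\rho^2|S\cap S'|/s^2$, we obtain on $\mathcal G$

$$r^Tr'=(\eta+e)^TD(\eta+e)\le2\eta^TD_-\eta+\|D\eta\|^2+C(1+|S\cap S'|).$$

Apply the Cauchy–Schwarz inequality, and then Lemma 1 to $D_-$ and to $D$. This is permitted when $\rho_0$ is small in terms of $\nu$ and $E\varepsilon^4$. The exceptional events of that lemma contribute $o(1)$ to (16), because the bounds on $\sum r_t^4$ and $\sum r_t'^4$ give $|r^Tr'|\le CN^{1/2}$ on $\mathcal G$. Thus (16) is at most $Ce^{C|S\cap S'|}$.

For independent $S$ and $S'$,

$$Ee^{C|S\cap S'|}\le(1+e^Cs/|I|)^s=O(1).$$

Hence $E_S[\Lambda_S1_{\mathcal G_S};S\text{ regular}]$ is bounded in $L^2(P_0)$. If $P_0(E_N)\to0$, we conclude that

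$$\limsup_NE_S[Q_S^\circ(E_N);S\text{ regular}]\le C_m/M. \tag{17}$$

*Step 3: stationarity.* For regular $S$, drive the stationary process and the started process with the same errors, and put $x_t=E(\sigma_t^2-\sigma_t^{\circ2})^2$. Orthogonality of martingale differences gives

$$x_t\le C\sum_{i\ge t-t_0}g_i^2+C\sum_{i<t-t_0}g_i^2x_{t-i}.$$

By (12), $x_t=O(N^{-1/2})$ for all $t$. Substituting this gives $x_t=O(N^{-1})$ for $t>t_0+p$. Substitute again, splitting the second sum at $i=p$. We find

$$x_t\le CA\rho^{2m-2}/N+O(N^{-3/2}),\qquad t>t_0+mp,$$

with $C$ independent of $m$ and $A$.

The Kullback–Leibler divergence between gamma laws of shape $\nu$ and means $\mu,\mu'\ge1/2$ is at most $4\nu(\mu-\mu')^2$. Condition on the two histories up to time $-n_0$. Along a common future path, the two conditional variances differ only through these histories. By the chain rule and Young's inequality, the conditional laws of the observations have divergence at most

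$$4\nu\rho^2\sum_{-n_0-p<t\le-n_0}(X_t^2-X_t^{\circ2})^2.$$

By Pinsker's inequality, the laws of the observations under $Q_S$ and $Q_S^\circ$ are within $CA^{1/2}\rho^m+o(1)$ in total variation. With (17), this gives

$$\limsup_NE_SQ_S(E_N)\le C/A+CA^{1/2}\rho^m+C_m/M.$$

Letting $M$, then $m$, then $A$ tend to infinity proves (13).

*Step 4: the shift.* Fix $A$ so that at least half of the sets are regular. Work under $Q_S$ along any sequence of regular sets, with $1\le t\le n_1$.

Expand $\sum_tr_t^2$ as a quadratic form in $\zeta$. By Parseval's identity, its matrix has squared Hilbert–Schmidt norm at most $16n_1\|b*b\|^2=O(1)$. The off-diagonal part is a martingale, and Burkholder's inequality in $L^4$ shows that it is bounded in $L^2$.

The diagonal part is $\sum_ig_i^2\sum_t\zeta_{t-i}^2$. Since $\|r_t\|_6\to0$, the law of large numbers gives $n_1^{-1}\sum_t\zeta_{t-i}^2\to\operatorname{Var}(\varepsilon^2)$ in $L^1$, uniformly in $i$. By (12) and the choice of $s$,

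$$\frac{N^{1/2}}{n_1}\sum_tr_t^2\xrightarrow{p}8h. \tag{18}$$

Also by (12), $\sum_t|r_t|^3=O_p(N^{1/4})$, and $\max_t|r_t|\le N^{-1/20}$ with probability tending to one.

The function $W(r)=E\phi(\sqrt{1+r}\,\varepsilon)=E[\phi(\varepsilon)\ell_r(Y)]$ is smooth near zero. By (5), $W(r)=Br^2/8+O(|r|^3)$. Moreover, $\phi(\sqrt{1+r}\,\varepsilon)\to\phi(\varepsilon)$ in $L^2$ as $r\to0$: the convergence is almost sure, and (A.1), (A.4) and Hölder's inequality give uniform integrability of the squares. Therefore the martingale

$$\sum_t\{\phi(X_t)-\phi(\varepsilon_t)-W(r_t)\}1\{|r_t|\le N^{-1/20}\}$$

has variance $o(N)$. Let $L_N(X)$ denote $L_N$ computed from the observations in place of the errors. By (18),

$$L_N(X)=L_N+hB(\mathbf e_1-\lambda_1\mathbf 1)+o_p(1). \tag{19}$$

Under $P_0$ we have $L_N(X)=L_N$. For (i), choose $\delta_N\to0$ such that $E_N=\{\|U_N-L_N(X)\|>\delta_N\}$ has $P_0(E_N)\to0$. By (13), there are regular sets $S_N$ with $Q_{S_N}(E_N)\to0$. Now (19) proves (i).

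For (ii), let $E_N$ be the event that the given test disagrees with the test based on $L_N(X)$. Note that $B\ne0$ implies $v>0$. The same argument gives a limiting rejection probability that tends to one as $h\to\infty$. ∎

### Proof of Theorem 2

For $J(u)=u$, formula (11) gives

$$w''(0)=-\int\mathcal D^2F\,\mathcal DF\,\frac{dx}x=-\frac12\int d(\mathcal DF)^2=0,$$

because $\mathcal DF$ vanishes at $0$ and $\pm\infty$. This proves the first assertion.

For the converse, take $\nu=3/2$, and let $F_0$ and $f_0$ be the distribution function and density of $\frac12\log Y$. Choose $0<u_0<\dots<u_m=1$. Let $Z$ equal $z_0<0$ with probability $\pi_0=u_0$, and $z_l>0$ with probability $\pi_l=u_l-u_{l-1}$.

Whatever the ratios of the positive values, we can arrange $EZ=0$ and $EZ^2=1$. The resulting $F$ satisfies (A.4) and has a continuously differentiable density. Differentiating $w$ gives

$$B=\sum_{l=0}^m\pi_l\int J(F(z_le^y))\,(f_0''+\gamma f_0')(y)\,dy.$$

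The term $l=0$ depends only on $u_0$. Let all ratios $z_{l+1}/z_l$, $l\ge1$, tend to infinity. Then $F(z_le^y)\to u_{l-1}+\pi_lF_0(y)$. The functions $J(F(z_le^y))$ are bounded in $L^2(f_0)$, and $(f_0''+\gamma f_0')/f_0\in L^2(f_0)$. So the $l$th term converges to $\beta(u_{l-1},u_l)$, where

$$\beta(u,u')=(u'-u)\int J\big(u+(u'-u)F_0\big)(f_0''+\gamma f_0')\,dy.$$

Suppose that $B=0$ for all these laws. Then $\sum_l\beta(u_{l-1},u_l)$ is the same for all partitions of $[u_0,1]$, so $\beta$ is additive over adjacent intervals. Since $\int(f_0''+\gamma f_0')=0$, we also have $\beta(u,u')=O((u'-u)^2)$ on compact subsets of $(0,1)$. Refining the partition shows that $\beta=0$ there. That is,

$$\int J(u+xF_0)(f_0''+\gamma f_0')\,dy=0,\qquad 0<u<u+x<1.$$

This identity is preserved, locally, when $J$ is convolved with a smooth kernel. We may therefore differentiate twice in $x$ at zero. The first derivative gives $\gamma J'(u)\int f_0^2=0$. As $J$ is not constant, $\gamma=0$. The second derivative then gives

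$$J''(u)\int F_0^2f_0''=J''(u)\int f_0^3=0.$$

Hence $J$ is affine. ∎

### Proof of Theorem 3

By Lemma 2, the expansion follows once we construct forecasts satisfying (7). We treat one series and drop $j$. Let $[x]$ denote $x$ clipped to $[-1,1]$, and put $\chi(x)=[x]\,|[x]|$.

*Construction.* Let $\mathcal B=\{e^{l/N}:l\in\mathbb Z,\ |l|\le N^2\}$. A *filter* $f$ of size $s\in\{1,\dots,N\}$ consists of lags $i_1,\dots,i_s\in\{1,\dots,n_0\}$ and coefficients $\beta_0\in\mathcal B$ and $\beta_1,\dots,\beta_s\in\mathcal B\cup\{0\}$. Its forecast $f_t$ is

$$\tfrac12\log\Big(\beta_0+\sum_{l=1}^s\beta_lX_{t-i_l}^2\Big),$$

clipped to $[-\log^2N,\log^2N]$. Define initial weights $W_1(f)$ by dividing the mass $2^{-s}$ equally among the filters of size $s$.

At time $t$, let $\hat\ell_t$ be the smallest root in $[-\log^2N,\log^2N]$ of the equation

$$\sum_fW_t(f)\chi(f_t-\ell)=0.$$

A root exists by the intermediate value theorem. Put $\hat\sigma_t=e^{\hat\ell_t}$. After observing $X_t$, set

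$$W_{t+1}(f)=W_t(f)\Big\{1+\frac{\chi(f_t-\hat\ell_t)\tanh(\log|X_t|-\hat\ell_t)}{\log N}\Big\}.$$

For large $N$ the weights stay positive, and the choice of $\hat\ell_t$ keeps their sum constant. So every filter of size $s$ satisfies

$$\sum_t\log\frac{W_{t+1}(f)}{W_t(f)}\le\log\frac1{W_1(f)}\le Cs\log N. \tag{20}$$

*An inequality for cubic loss.* Let $a$ solve $E\tanh(\log|\varepsilon_t|+a)=0$, and put $M(x)=E\tanh(\log|\varepsilon_t|+a+x)$. This function is increasing, 1-Lipschitz and bounded by one. Since $F_j\to F$, the number $a$ is bounded and $|M(x)|\ge c_0|[x]|$, with $c_0>0$ independent of $N$.

Write $\ell_t=\log\sigma_t-a$ and $d_t=\ell_t-\hat\ell_t$. For a fixed filter $f$, write $e_t=f_t-\ell_t$ and $x_t=d_t+e_t$. We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $|M(d_t)-M(x_t)|\le2|[e_t]|$. So the conditional mean of the $t$th summand in (20), multiplied by $\log N$, is at least

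$$\chi(x_t)M(d_t)-\frac{\chi(x_t)^2}{\log N}\ \ge\ \Big(c_0-\frac1{\log N}\Big)|[x_t]|^3-2[x_t]^2|[e_t]|\ \ge\ \frac{c_0}2|[x_t]|^3-C|[e_t]|^3$$

for large $N$. Taking expectations in (20) yields

$$E\sum_t|[d_t]|^3\le Cs\log^2N+C\,E\sum_t|[e_t]|^3. \tag{21}$$

*Choice of the filter.* Under either (B.1) or (B.2), $P(|\ell_t|>\log^2N)\le N^{-2}$ for large $N$. Outside this event, clipping $f_t$ only reduces $|e_t|$.

Under (B.1), put $\kappa=2+1/(2K)\in(2,3)$ and $s=\lceil N^{2/(2+\kappa)}\rceil$. Since $EX_t^2<\infty$, we have $\sum_ib_i<1$. Draw $s$ independent lags, independently of the data. Each equals $i\le n_0$ with probability $b_i$ and is otherwise void, contributing zero. The Marcinkiewicz–Zygmund inequality, applied conditionally on the data, gives

$$E\Big|\omega+s^{-1}\sum_lX_{t-i_l}^2-\sigma_t^2\Big|^\kappa\le C(s^{-\kappa/2}+N^{-\kappa/4}).$$

Both variances in this expression are at least $1/K$, so the same bound holds for their logarithms. Multiply the coefficients by $e^{-2a}$ and round them to $\mathcal B$. Rounding changes the logarithm by at most $1/N$. Since $|[e]|^3\le|e|^\kappa$, some nonrandom filter of size $s$ has

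$$E\sum_t|[e_t]|^3\le C(N^{2/(2+\kappa)}+N^{1-\kappa/4}).$$

Both exponents are below $1/2$.

Under (B.2), use the first $s=\lceil N^{1/4}\rceil$ lags, and round $e^{-2a}\omega$ and the $e^{-2a}b_i$ down to $\mathcal B\cup\{0\}$. Before clipping, the error is at most

$$\frac1N+C\sum_{i>s}b_iX_{t-i}^2+Ce^{-N}\sum_{i\le s}X_{t-i}^2.$$

The moment of order $1/(2K)$ of the last two terms is smaller than any power of $N$. Hence $E\sum_t|[e_t]|^3=o(1)$.

In both cases, (21) is $O(N^{1/2-c_1})$ for some $c_1>0$. Since $\max_t|d_t|\le2\log^2N$ with probability tending to one, (7) follows.

*Studentization.* Let $J(u)=u$. Take $\hat v$ to be the pooled sample variance of $\tilde H(\tilde\varepsilon_{j,t})-\hat c\log|\tilde\varepsilon_{j,t}|$. Up to a common constant, these numbers differ from the $\phi(\varepsilon_{j,t})$ by $o_p(1)$ in empirical mean square. So $\hat v\xrightarrow{p}v$.

If $v=0$, then $F(x)-c\log|x|$ is constant on the open set where $\mathcal DF\ne0$. The continuous function $\mathcal DF$ then takes only the values $0$ and $c$. As it vanishes at infinity, it vanishes identically, which is impossible. Thus $v>0$, and the chi-square limit follows. ∎

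### Proof of Theorem 4

Again we treat one series. We construct forecasts satisfying Lemma 2 and estimate $V=V_j$ to within $o_p(N^{-1/2})$. Put $p=\lfloor N^{1-\delta}\rfloor$ and $q=30/\delta$, and write

$$\xi_t=X_t^2-EX_t^2,\qquad \zeta_t=X_t^2-\sigma_t^2,\qquad z_t=(1,\xi_{t-1},\dots,\xi_{t-p})^T.$$

We have $\sum_ib_i=1-\omega/EX_t^2\le1-K^{-2}$. Hence $\xi=\psi*\zeta$, where $\psi=\sum_{l\ge0}b^{*l}$ and $\|\psi\|_1\le K^2$. The spectral density of $\xi$ is bounded away from zero and infinity, and so are the eigenvalues of $\Gamma=Ez_tz_t^T$. Burkholder's inequality gives, for nonrandom $x$,

$$\|x^Tz_t\|_q\le C\|x\|. \tag{22}$$

*Separated stretches.* Put $g=p\lceil\log^2N\rceil$. Continue two independent stationary histories from time zero with the same errors. By induction,

$$E|X_t^2-X_t'^2|\le C(1-K^{-2})^{t/p}.$$

By (A.3), the laws of $\sigma\varepsilon_t$ and $\sigma'\varepsilon_t$ are within $C|\log(\sigma/\sigma')|$ in total variation. Given the histories up to time $g$, the two laws of the entire future are therefore within $C\sum_{g-p<t\le g}|X_t^2-X_t'^2|$.

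Thus the $\beta$-mixing coefficient at lag $g$ is smaller than any power of $N$. Up to $o(1)$ in total variation, any $O(N)$ stretches separated by at least $g$ may be treated as independent.

With $m=\lfloor n_0/5\rfloor$, we apply this to

$$I_1=(-4m,-3m],\qquad I_2=(-2m,-m],\qquad I_3=[1,n_j],$$

each taken together with its $p$ preceding observations. Let $\Gamma_l$ and $u_l$ be the averages of $z_tz_t^T$ and $z_t\zeta_t$ over $I_l$. We claim that

$$\|\Gamma_l-\Gamma\|=O_p(N^{-\delta/4}). \tag{23}$$

Divide $I_l$ into blocks of length $2g$, the last possibly shorter, and treat odd and even blocks separately. The norm of a Toeplitz matrix is bounded by the supremum of its symbol. So the sum of $z_tz_t^T$ over a block has norm at most

$$4g+2\sup_x\Big|\sum_t\xi_te^{\mathrm itx}\Big|^2,$$

where the sum covers at most $3g$ consecutive indices. The supremum is at most a constant times the maximum over $O(g)$ equally spaced points. Burkholder's inequality then bounds the $L^2$ norm of this expression by $CgN^{2/q}$.

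For independent centered symmetric $d\times d$ matrices $M_i$, symmetrization and Tropp (2015, Theorem 4.1.1) give

$$E\Big\|\sum_iM_i\Big\|\le C\Big(\log(2d)\sum_iE\|M_i\|^2\Big)^{1/2}.$$

Hence $\|\Gamma_l-\Gamma\|=O_p\big((g\log N/m)^{1/2}N^{2/q}\big)$, which proves (23).

*The forecasts.* Fit $X_t^2$ by $\omega'+\sum_{i\le p}b_i'X_{t-i}^2$ on $I_1$, using least squares subject to $1/K\le\omega'\le K$, $b_i'\ge0$ and $\sum_ib_i'\le1$. Use the fitted coefficients to define $\hat\sigma_t^2$ on all three stretches.

Write $\sigma_t^2-\hat\sigma_t^2=\Delta^Tz_t$, so that $\|\Delta\|_1\le C$. The least squares property gives $\Delta^T\Gamma_1\Delta\le2\|\Delta\|_1\|u_1\|_\infty$. Burkholder's inequality in $L^{q/2}$ gives $\|u_1\|_\infty=O_p(m^{-1/2}p^{2/q})$. By (23),

$$\|\Delta\|^2=O_p(N^{-1/2+\delta/10}). \tag{24}$$

On $I_3$, put $r_t=\Delta^Tz_t/\hat\sigma_t^2$, so that $d_t=\frac12\log(1+r_t)$. Independence, (22) and (24) give $\sum_t|r_t|^3=O_p(N^{2/5})$ and $\max_t|r_t|=o_p(1)$. So Lemma 2 applies with $a_j=0$. Moreover,

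$$V=O_p(\|\Delta\|^2),\qquad V=\tfrac14\big(\overline{r^2}-\bar r^2\big)+o_p(N^{-1/2}).$$

*The correction.* Put $y_t=X_t^2/\hat\sigma_t^2-1=r_t+\zeta_t/\hat\sigma_t^2$. Then $\bar y^2=\bar r^2+o_p(N^{-1/2})$. Define

$$A=\frac1{n_j}\sum_{I_3}\frac{z_tr_t}{\hat\sigma_t^2},\qquad \hat A=\frac1{n_j}\sum_{I_3}\frac{z_ty_t}{\hat\sigma_t^2},\qquad \hat\Delta=\Gamma_1^{-1}\frac1m\sum_{I_2}z_t(X_t^2-\hat\sigma_t^2).$$

The inverse exists with probability tending to one. The number $\hat A^T\hat\Delta$ is unchanged by invertible linear transformations of $z_t$, so it can be computed without knowing $EX_t^2$.

We have $\overline{r^2}=A^T\Delta$ and $\|A\|\le K^2\|\Gamma_3\|\|\Delta\|$. Since $\hat\Delta=\Gamma_1^{-1}(\Gamma_2\Delta+u_2)$,

$$\hat A^T\hat\Delta-\overline{r^2}=A^T\Gamma_1^{-1}(\Gamma_2-\Gamma_1)\Delta+A^T\Gamma_1^{-1}u_2+(\hat A-A)^T\hat\Delta.$$

The first term is $O_p(N^{-\delta/4}\|\Delta\|^2)$ by (23). Conditionally on stretches 1 and 3, the second is a martingale average, of order $O_p(m^{-1/2}\|\Delta\|)$ by (22). Conditionally on stretches 1 and 2, the third is likewise $O_p(N^{-1/2}\|\hat\Delta\|)$, and

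$$\|\hat\Delta\|=O_p\big(\|\Delta\|+(p/m)^{1/2}\big)=o_p(1).$$

By (24), all three terms are $o_p(N^{-1/2})$. Hence

$$\hat V=\tfrac14(\hat A^T\hat\Delta-\bar y^2)=V+o_p(N^{-1/2}).$$

Also $(\hat B-B)V=o_p(N^{-1/2})$, because $\delta/10<1/9$. By (8), the statistics

$$U_{jN}=N^{1/2}\Big\{T_j-\bar J-\tfrac12\hat B\Big(\hat V_j-\sum_i\lambda_{iN}\hat V_i\Big)\Big\}$$

satisfy $U_N=L_N+o_p(1)$. ∎
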